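# Robust Strictly Positive Real Synthesis for Convex Families of High-Order Polynomials: Thresholds in Stability Margin and Damping

Claude

*Autonomous unpublished manuscript*

**Abstract** Every compact convex family of real monic $n$-th order Hurwitz polynomials with stability margin at least $C/\sqrt n$ has a common strictly positive real numerator of order $n$. Here $C$ is an absolute constant, and the margin is the distance of the roots from the unit circle after a bilinear transformation. The rate $1/\sqrt n$ is optimal. We also determine when the ellipses used by Yu and Wang for sixth-order segments produce such a numerator, for roots in a fixed frequency band and sufficiently large $n$. If the damping ratios are bounded below by $\zeta>1/\sqrt2$, the convex hulls of the ellipses have a common point for every convex family. If $\zeta<1/\sqrt2$, they can be disjoint even for a segment. An explicit stable sixth-order segment with disjoint hulls is given.

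**Keywords** Strict Positive Realness, Robust Synthesis, Convex Polynomial Families, Stability Margin, Damping Ratio

Convergence proofs in adaptive control and identification often require a transfer function with an uncertain denominator to be strictly positive real (SPR) [1, 3]. The designer must then find one numerator that serves a whole family of denominators. For a segment of sixth-order polynomials, Yu and Wang [9] attached three ellipses in the space of numerators to each endpoint, and looked for the numerator on chords joining these ellipses. The construction was extended to all orders in [10]. It suggests the following question, which does not seem to have been considered:

*Suppose that all we know about a convex family of high order is a region containing its roots. Which regions guarantee that the ellipses yield a common numerator, and which guarantee that a common numerator exists at all?*

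The existence results that we know restrict the shape of the family or its order, or else allow a filter of higher order. Anderson et al. [1] characterized the convex families that admit a rational filter of unrestricted order. For ellipsoidal uncertainty, a rational filter of order less than $2n$ is constructed in [2]. Every stable segment has a common numerator of order $n$; this was stated in [9, 10], and a proof that does not use ellipses is given in [6]. For monic interval families, stability is sufficient when $n\le9$, and there are counterexamples for every $n\ge10$ [7, 8]. These results may suggest that synthesis becomes harder as the order grows.

We prove that, when the roots stay in a fixed compact part of the open left half-plane, the opposite holds: every convex family of sufficiently high order has a common numerator, whatever its shape. We find the exact rate at which the stability margin may shrink with the order. For the ellipses the deciding quantity is instead the damping ratio, and its critical value is $1/\sqrt2$. We also show that the intersection lemma of [9] is false as stated, although by [6] the main theorem of [9] remains true.

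Throughout, $H^n$ is the set of real monic Hurwitz polynomials of order $n$. A *family* is a nonempty compact convex set $K$ of real monic polynomials of order $n$, and its *roots* are the roots of all its members. For real polynomials $a,c$ put
$$R_a(c)(t)=\tfrac12\,[c(s)a(-s)+c(-s)a(s)],\qquad t=-s^2 .$$
Thus $\operatorname{Re}[c(i\omega)/a(i\omega)]=R_a(c)(\omega^2)/|a(i\omega)|^2$.

**Definition 1** A real polynomial $c$ of order $n$ is a *common numerator* of $K\subset H^n$ if $\operatorname{Re}[c(i\omega)/a(i\omega)]>0$ for all real $\omega$ and all $a\in K$, that is, if every $c/a$ is SPR.

**Definition 2** A family has *margin* $\delta\in(0,1)$ if, for some $\sigma>0$, all its roots satisfy $|\sigma+s|\le(1-\delta)|\sigma-s|$. For $0<\zeta<1<\kappa$, let
$$S(\zeta,\kappa)=\{s:\ -\operatorname{Re}s\ge\zeta|s|,\ \ \kappa^{-1/2}\le|s|\le\kappa^{1/2}\}.$$
This is the set of roots with damping ratio at least $\zeta$ in a frequency band of ratio $\kappa$.

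**Definition 3** Let $a\in H^n$, $n\ge5$, and $1\le k\le n-3$. The *ellipse* $\Omega_k^a$ is the set of real monic $c$ of order $n-1$ such that $c(0)=0$ and $R_a(c)=t^kq(t)$, where $q$ is a quadratic with negative discriminant. Let $\mathcal E^a$ be the convex hull of these ellipses.

For $n=6$ these are the three ellipses of [9], and $\mathcal E^a$ contains the union of chords called $\Omega^a$ there.

The following facts are standard consequences of the Schwarz lemma and the minimum principle.

**Property 1** (a) If $F$ is analytic in $\operatorname{Re}s>0$, $\operatorname{Re}F\ge0$ there, and $F(1)=1$, then both $|F(s)|$ and $1/|F(s)|$ are at most $(1+|s|)^2/\operatorname{Re}s$.

(b) Let $a\in H^n$, let $c\ne0$ be real of order at most $n$, and let $R_a(c)\ge0$ on $[0,\infty)$. Then $\operatorname{Re}(c/a)>0$ in $\operatorname{Re}s>0$. Hence $c$ has no zeros there, has nonnegative coefficients, and has order $n$ or $n-1$.

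By (b), the quadratic in Definition 3 is positive definite, and $c\mapsto R_a(c)$ is a linear bijection of the real polynomials of order at most $n$.

Our results are the following three theorems.

**Theorem 1** There are absolute constants $C_1,C_2>0$ with the following properties.

(i) Every family $K\subset H^n$ with margin $\delta\ge C_1/\sqrt n$ has a common numerator. In particular, every family with roots in $S(\zeta,\kappa)$ has one if $n\ge4C_1^2\kappa/\zeta^2$.

(ii) For every $n\ge5$ there is a family in $H^n$, the convex hull of four polynomials, which has margin $C_2/\sqrt n$ and no common numerator.

**Theorem 2** Fix $0<\zeta<1<\kappa$. The following hold for all $n\ge N(\zeta,\kappa)$.

(i) Suppose $\zeta>1/\sqrt2$. For every family $K\subset H^n$ with roots in $S(\zeta,\kappa)$ there is a real monic $c$ of order $n-1$, with $c(0)=0$, such that the coefficients of $t,t^2,\dots,t^{n-1}$ in $R_a(c)$ are positive for every $a\in K$. This $c$ lies in $\bigcap_{a\in K}\mathcal E^a$. For any $a_0\in K$ and all small $\tau>0$, the polynomial $c+\tau a_0$ is a common numerator.

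(ii) Suppose $\zeta<1/\sqrt2$. There is a segment $[a,b]\subset H^n$ with roots in $S(\zeta,\kappa)$ such that $a/b$ is SPR and $\mathcal E^a\cap\mathcal E^b=\emptyset$. More strongly, for a constant $\gamma=\gamma(\zeta)>0$, no real $c\neq0$ of order at most $n$ makes both $R_a(c)$ and $R_b(c)$ sums of polynomials that are nonnegative on $[0,\infty)$ and have at most $\gamma n$ terms each.

**Theorem 3** Let $h(s)=s^4+s^3/20+6s^2+s/20+1$, and put $a=(s+2)^2h$ and $b=(s+\frac12)^2h$. Then $[a,b]\subset H^6$ and $a/b$ is SPR, but $\mathcal E^a\cap\mathcal E^b=\emptyset$.

The proofs rest on seven lemmas. The first supplies an analytic function in place of the numerator. The idea of centering the phase comes from [1].

**Lemma 1** Let $X$ be a compact convex set, symmetric about the real axis, whose interior contains the roots of a family $K$. Let $U$ be the complement of $X$ in the Riemann sphere. There is a function $G$, analytic in $\mathbb C\setminus X$ and satisfying $G(\bar z)=\overline{G(z)}$, such that for every $a\in K$ the function $F_a=G/a$ is analytic in $U$, with $F_a(\infty)=1$ and $\operatorname{Re}F_a>0$.

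**Proof** Let $a,b\in K$. The ratio $a/b$ equals $1$ at infinity. At a point that is not a root of $K$ it cannot lie in $(-\infty,0]$, since otherwise a convex combination of $a$ and $b$ would vanish there.

Fix $a_0\in K$ and let $v_a=\operatorname{Arg}(a/a_0)$ on $\overline U$. By connectedness $v_a-v_b=\operatorname{Arg}(a/b)$, so $|v_a-v_b|<\pi$. Let $v$ be the harmonic function in $U$ with the continuous boundary values $\frac12(\max_av_a+\min_av_a)$. By the maximum principle, $|v-v_a|<\pi/2$ in $U$.

The function $v$ is odd under conjugation, so $v(\infty)=0$. Since $U$ is simply connected, $v=\operatorname{Im}g$ for an analytic $g$ with $g(\infty)=0$. Take $G=a_0e^g$. ∎

We shall turn $G$ into a polynomial by interpolation. The family may leave very little room in phase, so the error has to be compared with $\operatorname{Re}F_a$ rather than $|F_a|$. We achieve this by averaging over a three-parameter motion of the interpolation nodes.

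Let $0<\varepsilon\le1/4$, let $a_0(z)=\prod_{k=1}^n(z-\alpha_k)$ with $|\alpha_k|\le1-2\varepsilon$, and put $x_k=\bar\alpha_k$ and $\theta=1/300$. For $y=(y_0,y_1,y_2)\in\mathbb C^3$ define
$$v_y(x)=(y_1-iy_2)+y_0x+(y_1+iy_2)x^2,$$
$$q_y(u)=\prod_{k=1}^n\Big(1-\big[x_k+\varepsilon\big(x_k/4+\theta v_y(x_k)\big)\big]u\Big).$$
If $|y|\le2$, then $|v_y(x_k)|\le6$ and $|x_k/4+\theta v_y(x_k)|\le0.3$. So $q_y$ has no zeros in the closed unit disc. Fix a smooth probability density $\chi$ on $\mathbb R^3$ supported in the unit ball.

**Lemma 2** There is an absolute constant $C_3$ such that, for $|z|=1$ and $|w|=1-\varepsilon$,
$$\left|\int_{\mathbb R^3}\frac{a_0(w)\,q_y(z)}{a_0(z)\,q_y(w)}\,\chi(y)\,dy\right|\le\frac{C_3}{(n\varepsilon|z-w|)^5}.$$

**Proof** Call the quotient in the integrand $\Phi(y)$. For $u\in\{z,w\}$ put
$$S_u=\sum_k\frac{\varepsilon(1-|x_k|)}{|1-x_ku|^2},\qquad P_k(u)=\frac{1-|x_ku|^2}{|1-x_ku|^2},$$
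and let $S=S_z+S_w$. From $1-|x_k|\ge2\varepsilon$ we get
$$S_u\le\varepsilon\sum_kP_k(u)\le3S_u,\qquad\sum_k\frac{\varepsilon^2}{|1-x_ku|^2}\le\frac{S_u}2.\tag1$$
We also have
$$\operatorname{Re}\frac{x_ku}{1-x_ku}=\frac{P_k(u)-1}2.\tag2$$

Write
$$\Phi(y)=\Phi_0\prod_k\frac{1-X_k(z)}{1-X_k(w)},\qquad X_k(u)=\frac{\varepsilon\,(x_k/4+\theta v_y(x_k))\,u}{1-x_ku}.$$
Here $\Phi_0$ does not depend on $y$, and
$$|\Phi_0|=\prod_k\left|\frac{w-\alpha_k}{1-\bar\alpha_kw}\right|=\prod_k\left(1-\frac{(1-|w|^2)(1-|x_k|^2)}{|1-x_kw|^2}\right)^{1/2}\le e^{-S_w/2}.$$
For complex $y$ with $|y|\le2$ we have $|X_k|\le0.15$, so $|\log(1-X_k)+X_k|\le|X_k|^2$. By (1), these remainders total at most $0.045S$.

The linear terms in $\log\Phi$ that come from $x_k/4$ have real part
$$-\frac\varepsilon8\sum_k\big(P_k(z)-P_k(w)\big)\le-\frac{S_z}8+\frac{3S_w}8,$$
by (1) and (2). The other linear terms form the linear function
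$$\ell(y)=-\theta\varepsilon\sum_kv_y(x_k)\Big[\frac z{1-x_kz}-\frac w{1-x_kw}\Big]=-\theta\varepsilon(z-w)\sum_k\frac{v_y(x_k)}{(1-x_kz)(1-x_kw)}.$$
Therefore $\Phi=e^\ell\Psi$, where $\Psi$ is analytic and $|\Psi|\le e^{-S/8+0.045S}=e^{-0.08S}$ on the complex ball $|y|\le2$.

Write $\ell(y)=(p+i\xi)\cdot y$ with $p,\xi\in\mathbb R^3$. We first bound $p$. Let $y$ be real with $|y|\le1$, and put $\beta=y_1+iy_2$. Then
$$v_y(x_k)=\lambda_kx_k+\bar\beta(1-|x_k|^2),\qquad\lambda_k=y_0+2\operatorname{Re}(\beta x_k)\in[-3,3].$$
Since $\lambda_k$ is real, the constant in (2) cancels between $z$ and $w$. Moreover,
$$\frac{1-|x_k|^2}{|1-x_ku|}\le\frac{4(1-|x_k|)}{|1-x_ku|^2}.$$
Hence $|\operatorname{Re}\ell(y)|\le\theta(\frac92+4)S$, and $|p|\le0.03S$.

It follows that $\Phi=e^{i\xi\cdot y}\Psi_1$ with $|\Psi_1|\le e^{-S/50}$ on the complex ball $|y|\le2$. Cauchy's estimates and five integrations by parts give
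$$\Big|\int\Phi\chi\,dy\Big|\le C(1+|\xi|)^{-5}e^{-S/50},\tag3$$
with $C$ absolute.

Finally, choose the complex vector $y$ for which $v_y(x)=(1-xz)(1-xw)$. It has $|y|\le\sqrt5$, and $\ell(y)=-\theta\varepsilon n(z-w)$. Thus
$$n\varepsilon|z-w|\le900(|p|+|\xi|)\le900(1+|\xi|)(1+S).$$
Substitute this in (3), and use the boundedness of $(1+S)^5e^{-S/50}$. ∎

**Lemma 3** There is an absolute constant $C_4$ with the following property. Let $K$ be a family of order $n$ with roots in $|z|\le1-2\varepsilon$, where $0<\varepsilon\le1/4$ and $n\varepsilon^2\ge C_4$. Then some real monic $c$ of order $n$ satisfies $\operatorname{Re}(c/a)>0$ on $|z|=1$ for all $a\in K$.

**Proof** Put $r=1-\varepsilon$ and apply Lemma 1 with $X=\{|z|\le r\}$. By Herglotz's theorem, each $a\in K$ has a probability measure $\mu_a$ on $|w|=r$ such that
$$\frac{G(z)}{a(z)}=\int\frac{z+w}{z-w}\,d\mu_a(w),\qquad|z|>r.$$
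In particular,
$$\operatorname{Re}\frac{G(z)}{a(z)}\ge\int\frac{\varepsilon}{|z-w|^2}\,d\mu_a(w),\qquad|z|=1.\tag4$$

Fix $a_0\in K$ and form $q_y$ from its roots. For real $y$ with $|y|\le1$ let
$$c_y(z)=a(z)+\int\frac{2w}{z-w}\Big[a(z)-\frac{a(w)q_y(z)}{q_y(w)}\Big]d\mu_a(w).$$
This is a monic polynomial of order $n$, and
$$G(z)-c_y(z)=q_y(z)\int\frac{2w\,a(w)}{q_y(w)(z-w)}\,d\mu_a(w).\tag5$$

The polynomial $c_y$ does not depend on $a$. Indeed, let $d$ be the difference of the polynomials obtained from two members of $K$. By (5), $d/q_y$ has no poles in $|z|>r$ and vanishes at infinity. It has no poles in $|z|\le1$ either, so $d=0$.

Put $c=\int c_y\chi(y)\,dy$. To estimate the error against a given $a\in K$, we use (5) with that same $a$. Let $f=a/a_0$ and $R=1-2\varepsilon$. As in Lemma 1, $f$ omits $(-\infty,0]$ in $|z|>R$, so $\sqrt f$ has positive real part there. For $|z|=1$ and $|w|=r$, put $D=|z-w|/\varepsilon\ge1$. The Schwarz–Pick lemma gives
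$$\left|\frac{f(w)}{f(z)}\right|^{1/2}\le\frac{4|z\bar w-R^2|^2}{(1-R^2)(r^2-R^2)}\le\frac{4(|z-w|+4\varepsilon)^2}{2\varepsilon^2}\le50D^2.$$
Average (5) over $y$, and apply Lemma 2 and then (4). For $|z|=1$ we obtain
$$\left|\frac{G(z)-c(z)}{a(z)}\right|\le\int\frac2{|z-w|}\cdot2500D^4\cdot\frac{C_3}{(n\varepsilon^2D)^5}\,d\mu_a(w)\le\frac{5000\,C_3}{(n\varepsilon^2)^5}\operatorname{Re}\frac{G(z)}{a(z)}.$$
Choose $C_4$ so that $5000C_3/C_4^5\le1/2$. Then $\operatorname{Re}(c/a)>0$ on the unit circle for every $a\in K$. Since each $a$ is real, this persists when the coefficients of $c$ are replaced by their real parts. ∎

The next lemma gives the families needed for the lower bound.

**Lemma 4** There are four real quintics with positive leading coefficients, whose convex hull is Hurwitz stable, and a constant $C_5>0$, with the following property. If $n\ge5$ and $M\ge C_5n$, then the four products of these quintics with $(1+s/M)^{n-5}$ have no common SPR numerator of order $n$.

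**Proof** For real $p,b$ of order at most three, define
$$T_b(p)(\omega^2)=\operatorname{Im}\big[p(i\omega)\overline{b(i\omega)}\big]/\omega .$$
This is a polynomial of order at most two in $t=\omega^2$, and $T_b(p)=-T_p(b)$.

Let $b_0=(s+1)^3$. If $T_{b_0}(p)=0$, then $p/b_0$ is even and has no pole other than $-1$, so it is constant. Hence $T_{b_0}$ maps onto the polynomials of order at most two. Choose $h_1,h_2,h_3$ with respective images
$$(t-1)^2,\qquad(t-3)^2,\qquad\tfrac14-(t-2)^2,$$
and put $b_k=b_0+\tau h_k$.

For $k=1,2$, the polynomial $T_{b_0}(h_k-h_3)$ is bounded below by a positive multiple of $1+t^2$. So we can fix $\tau>0$ small enough that the following hold: all four $b_k$ are Hurwitz cubics with positive leading coefficients, their phases on the imaginary axis differ by less than $\pi/2$, and
$$T_{b_l}(b_k)\ge0\ \text{ on }[0,\infty)\qquad(k=1,2;\ \ l=0,3).\tag6$$

For $0<\eta<1$, consider the four quintics
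$$(1+\eta s)^2b_k\quad(k=1,2),\qquad(s+\eta)^2b_l\quad(l=0,3).$$
For $\omega\ge0$, the phase of $(s+\eta)^2/(1+\eta s)^2$ at $s=i\omega$ lies in $[0,\pi)$. Together with (6), this shows that the phases of any two of the quintics differ by less than $\pi$. No convex combination has an imaginary root, so by continuity all convex combinations are Hurwitz.

Suppose that no choice of $\eta$ and $C_5$ works. For each $m\ge2$ we then have $\eta=1/m$, an order $n_m$, a number $M_m\ge mn_m$, and a common numerator $c_m$. Normalize $c_m(1)=1$.

The factors $(1+s/M_m)^{n_m-5}$ and $(1+s/m)^2$ tend to $1$ locally uniformly. Property 1(a), applied to the ratio of $c_m$ to the first of the four products, bounds $c_m$ in $\operatorname{Re}s\ge1$. Since $c_m$ has no zeros in the right half-plane, we also have $|c_m(x+iy)|\le|c_m(|x|+1+iy)|$. Hence a subsequence converges locally uniformly to an entire function $c$ with $|c(s)|=O((1+|s|)^5)$.

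Thus $c$ is a real polynomial with $c(1)=1$. In the open right half-plane it satisfies
$$\operatorname{Re}\frac c{b_k}\ge0\quad(k=1,2),\qquad\operatorname{Re}\frac c{s^2b_l}\ge0\quad(l=0,3).$$
Property 1(a), at infinity and at zero, gives $c=sp$ with $p$ of order at most three. On the imaginary axis the inequalities become $T_{b_k}(p)\le0\le T_{b_l}(p)$.

At $t=1$ the ratio $b_1/b_0$ is real and positive, so $T_{b_0}(p)(1)=0$. In the same way, $b_2$ gives $T_{b_0}(p)(3)=0$. A polynomial of order at most two that is nonnegative on $t>0$ and has two positive zeros vanishes identically. So $p$ is a positive multiple of $b_0$. But $T_{b_3}(b_0)(2)=-\tau/4<0$, a contradiction. ∎

**Proof of Theorem 1** For (i), put $z=(\sigma+s)/(\sigma-s)$ and
$$\hat a(z)=(z+1)^n\,a\Big(\sigma\frac{z-1}{z+1}\Big)\Big/a(\sigma).$$
Dividing by the positive linear functional $a(\sigma)$ preserves convexity. So the $\hat a$ form a family with roots in $|z|\le1-\delta$. Apply Lemma 3 with $\varepsilon=\delta/4$ and $C_1=4\sqrt{C_4}$, and transform back. Positivity at $z=-1$ shows that the resulting numerator has order exactly $n$.

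We shall use the estimate
$$1-|z|\ge\frac{1-|z|^2}2=\frac{2\sigma|\operatorname{Re}s|}{|\sigma-s|^2}.\tag7$$
With $\sigma=1$, it shows that a family with roots in $S(\zeta,\kappa)$ has margin $\zeta/(2\sqrt\kappa)$. This completes (i).

For (ii), take $M=C_5n$ in Lemma 4 and make the four products monic. The roots of their convex hull are $-C_5n$ and points of a fixed compact subset of the open left half-plane. With $\sigma=\sqrt n$, (7) gives margin $C_2/\sqrt n$. ∎

We now turn to the ellipses. Here the approximation must be accurate on a whole sector, not only on the imaginary axis. The next lemma is a form of the classical theory of rational approximation with prescribed poles [5]; we include a short proof.

**Lemma 5** Let $X_1$ be a compact convex subset of a bounded convex domain $D$, and let $V$ be a closed subset of the sphere disjoint from $\overline D$. There are a contour $\Gamma\subset D\setminus X_1$ and constants $C$ and $\rho<1$ with the following property. Suppose that $a_0$ has order $n$ and roots in $X_1$, and that $H$ is analytic outside $X_1$ with $H(\infty)=0$. Then some polynomial $P$ of order less than $n$ satisfies
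$$|H-P/a_0|\le C\rho^n\max_\Gamma|H|\quad\text{on }V.$$

**Proof** Map $D$ conformally onto the unit disc by $\varphi$. Choose $\rho_1<1$ with $|\varphi|<\rho_1$ on $X_1$, and let $\Gamma=\{|\varphi|=\rho_1\}$. Let $B$ be the Blaschke product whose zeros are the images of the roots of $a_0$. On $\varphi(\Gamma)$ we have $|B|\le\rho^n$, where $\rho=2\rho_1/(1+\rho_1^2)$.

Let $\Pi$ be the orthogonal projection of the Hardy space of the disc onto the orthogonal complement of the multiples of $B$. For bounded analytic $g$ we have $g-\Pi g=Bg_1$ with $\|g_1\|_2\le\|g\|_\infty$. Hence
$$|g-\Pi g|\le\rho^n(1-\rho_1^2)^{-1/2}\|g\|_\infty\quad\text{on }\varphi(\Gamma).$$

For $s\in V$ put $g_s=1/(s-\varphi^{-1})$. These functions are uniformly bounded, and
$$H(s)=\frac1{2\pi i}\oint_\Gamma H(u)\,g_s(\varphi(u))\,du .$$
Replace $g_s$ by $\Pi g_s$. The error is within the stated bound. The function $\Pi g_s$ depends linearly on the values and derivatives of $g_s$ at the zeros of $B$, taken according to multiplicity. These data are linear combinations of the partial fractions of $a_0(s)$. So the new integral has the form $P(s)/a_0(s)$ with $P$ of order less than $n$. ∎

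**Lemma 6** Let $\zeta>1/\sqrt2$ and $n\ge N(\zeta,\kappa)$. Every family $K$ of order $n$ with roots in $S(\zeta,\kappa)$ admits a real $c$ of order less than $n$, with $c(0)=0$, such that for every $a\in K$ the polynomial $R_a(c)/t$ is Hurwitz of order $n-2$ with positive leading coefficient.

**Proof** All auxiliary sets and constants below depend only on $\zeta$ and $\kappa$. Let
$$\Sigma=\{s\ne0:\ |\arg(-s)|<\pi/4\},\qquad W=\{\pi/4\le|\arg s|\le3\pi/4\}\cup\{0,\infty\}.$$
The map $t=-s^2$ sends $W$ onto the closed right half-plane together with $\infty$.

Choose $X\subset\Sigma$ as in Lemma 1, with $S(\zeta,\kappa)$ in its interior. Each $F_a$ has positive real part and $F_a(\infty)=1$. So, on a fixed neighbourhood of $W$, Harnack's inequality bounds $|F_a|$ above and gives $\operatorname{Re}F_a\ge m_0>0$, uniformly in $n$, $K$ and $a$.

Let $E_a$ and $O_a$ be the even and odd parts of $F_a$. Then $\operatorname{Re}E_a\ge m_0$ on $W$. Since $O_a$ vanishes at $0$ and $\infty$, the function $(s+1/s)O_a$ is uniformly bounded on $W$. Fix $\eta\in(0,1/2)$ with $\eta|(s+1/s)O_a|\le m_0/2$ there, and put
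$$H_a(s)=\frac{F_a(s)}{1+\eta(s+1/s)},\qquad L(t)=\frac t{t+\eta^2(1-t)^2}.$$
The function $H_a$ vanishes at $0$ and $\infty$, and its two new poles are negative real numbers. Writing $\operatorname{Ev}$ for the even part, a direct calculation gives
$$\operatorname{Ev}H_a=L(t)\,\big[E_a-\eta(s+1/s)O_a\big].\tag8$$
The bracket has real part at least $m_0/2$ on $W$.

Let $X_1$ be the convex hull of $X$ and the two poles. Choose a bounded convex domain $D\supset X_1$ with $\overline D\subset\Sigma$. Let $V$ be a closed neighbourhood of $W$, disjoint from $\overline D$ and symmetric about both axes. Fix $a_0\in K$ and apply Lemma 5 to $H_{a_0}$, obtaining $P$. Since $H_{a_0}(0)=0$, we have $P(0)/a_0(0)=O(\rho^n)$. For a root $\alpha$ of $a_0$, put
$$c(s)=P(s)-\frac{P(0)}{a_0(0)}\cdot\frac{\alpha\,a_0(s)}{\alpha-s},$$
and replace the coefficients of $c$ by their real parts. Then $c$ has order less than $n$, $c(0)=0$, and $c/a_0-H_{a_0}=O(\rho^n)$ on $V$.

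The ratio $a_0/a=F_a/F_{a_0}$ is uniformly bounded on $V$. So $c/a-H_a=O(\rho^n)$ on $V$ for all $a\in K$. The even part of this error vanishes to second order in $s$ at $0$ and $\infty$. By Cauchy's estimates it is $O(\rho^n)|L(t)|$ on $W$. For large $n$, (8) therefore gives
$$\operatorname{Re}\frac{\operatorname{Ev}(c/a)}{L(t)}\ge\frac{m_0}4\quad\text{on }W,\text{ including }0\text{ and }\infty.$$

Finally, $R_a(c)=\operatorname{Ev}(c/a)\prod_k(t+\alpha_k^2)$, where $\alpha_k$ are the roots of $a$. Since $\alpha_k\in\Sigma$, we have $\operatorname{Re}\alpha_k^2>0$. Thus $R_a(c)/t$ has no zeros in $\operatorname{Re}t\ge0$, and it is asymptotic to a positive multiple of $t^{n-2}$. ∎

For the opposite direction we use a version of Turán's first main theorem [4], with its usual proof.

**Lemma 7** Let $R$ be a sum of polynomials that are nonnegative on $[0,\infty)$ and have at most $k$ terms each. Then
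$$R(t)\le8^k\sum_{l=k}^{2k-1}R(2^{l/k}t),\qquad t>0.$$

**Proof** It suffices to treat one summand $g$. Let $e_1,\dots,e_k\ge0$ include its exponents. Put $A(T)=\prod_r(1-2^{-e_r/k}T)$, and let $U$ be the Taylor polynomial of $1/A$ of order $k-1$. Then
$$1-UA=\sum_{l=k}^{2k-1}d_lT^l,\qquad\sum_l|d_l|\le\binom{2k-1}{k-1}2^k\le8^k.$$
Substituting $T=2^{e_r/k}$ for each $r$ shows that $g(t)=\sum_ld_l\,g(2^{l/k}t)$. Since $g\ge0$, the inequality follows. ∎

**Proof of Theorem 2** (i) Take $c$ from Lemma 6, with $n\ge5$. A real Hurwitz polynomial with positive leading coefficient has positive coefficients. This proves the assertion about $R_a(c)$, and by Property 1(b) we may make $c$ monic of order $n-1$.

Since $n\ge5$, we can write
$$R_a(c)=\sum_{k=1}^{n-3}t^k(u_k+w_kt^2),\qquad u_k,w_k>0.$$
By Property 1(b), the preimage under $R_a$ of the $k$-th summand is a positive multiple of a point of $\Omega_k^a$. The multiples sum to one because $c$ is monic. Hence $c\in\mathcal E^a$.

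The constant and leading coefficients of $R_a(a_0)$ are positive. By compactness, all $n+1$ coefficients of $R_a(c+\tau a_0)$ are positive for small $\tau>0$ and all $a\in K$. So $c+\tau a_0$ is a common numerator.

(ii) Write $n=2m+d$ with $d\in\{1,2\}$, and put
$$q=s^2+2\zeta s+1,\qquad a=q^m(s+1)^d,\qquad b=q^m(s+1)^{d-1}(s+\sqrt\kappa).$$
The segment $[a,b]$ has its roots in $S(\zeta,\kappa)$, and $f=a/b=(s+1)/(s+\sqrt\kappa)$ is SPR.

Let $\beta=1-2\zeta^2>0$. The function $Q(t)=|q(i\sqrt t)|^2=t^2-2\beta t+1$ is strictly decreasing on $[0,\beta]$. Put $I=[\beta/8,\beta/4]$. There is $\gamma_0=\gamma_0(\zeta)>0$ such that
$$Q(t')\le e^{-\gamma_0}Q(t)\qquad(t\in I,\ \ 2t\le t'\le4t).$$

Suppose that $c\neq0$ makes both $R_a(c)$ and $R_b(c)$ sums of nonnegative polynomials with at most $k$ terms each. Put $F=c/a$, normalized by $F(1)=1$. Below, $C$ denotes constants that depend only on $\zeta$ and $\kappa$, and functions of $s$ are evaluated at $s=i\sqrt t$.

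Poisson's formula at $s=1$ gives $\int_{\beta/8}^\beta\operatorname{Re}F\,dt\le C$. Divide the inequality of Lemma 7 for $R_a(c)$ by $|a(i\sqrt t)|^2$ and integrate over $I$. This yields
$$\int_I\operatorname{Re}F\,dt\le Ck\,8^ke^{-\gamma_0m}.$$
The same bound holds for $c/b=Ff$. On $I$ the quantity $|\operatorname{Im}f|$ is bounded away from zero, so $|F|\le C(\operatorname{Re}F+\operatorname{Re}Ff)$ there. Hence
$$\int_I|F|\,dt\le Ck\,8^ke^{-\gamma_0m}.\tag9$$

On the other hand, $|F|^{-1/2}\le\sqrt2\operatorname{Re}F^{-1/2}$ in the right half-plane. The Poisson representation of the positive harmonic function $\operatorname{Re}F^{-1/2}$ gives $\int_I|F|^{-1/2}dt\le C$. By Hölder's inequality,
$$|I|\le\Big(\int_I|F|\,dt\Big)^{1/3}\Big(\int_I|F|^{-1/2}dt\Big)^{2/3}.$$
So the left side of (9) is bounded below by a positive constant. For $k\le\gamma_0n/8$ and large $n$, the right side is smaller than that constant, a contradiction.

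Thus $\gamma=\gamma_0/8$ works. The case $k=3$ gives $\mathcal E^a\cap\mathcal E^b=\emptyset$. ∎

**Proof of Theorem 3** With $w=s+1/s$ we have $h=s^2(w^2+w/20+4)$. Since $\operatorname{Re}w$ and $\operatorname{Re}s$ have the same sign, $h$ is Hurwitz. Every member of $[a,b]$ is $h$ times a quadratic with positive coefficients, so it is Hurwitz too. The phase of $a/b$ is at most $2\arctan(3/4)<\pi/2$ in absolute value, so $a/b$ is SPR.

In ascending order, the coefficients of $a/4$ are
$$1,\quad1.05,\quad6.3,\quad6.0625,\quad2.55,\quad1.0125,\quad0.25.$$
Those of $b$ are the same numbers in reverse order. For $R=\sum_{k=1}^5r_kt^k$ define
$$\Lambda(R)=31r_1+5r_2+r_3+r_4+r_5,\qquad\Lambda^*(R)=r_1+r_2+r_3+5r_4+31r_5.$$
Both weight sequences are positive and log-convex, so their consecutive $2\times2$ Hankel matrices are positive semidefinite. Hence both functionals are nonnegative on $t^kq(t)$ for $k=1,2,3$ and every positive definite quadratic $q$.

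Suppose that $c=\sum_{l=1}^5c_ls^l$ lies in $\mathcal E^a\cap\mathcal E^b$. Then $\Lambda(R_a(c))\ge0$ and $\Lambda^*(R_b(c))\ge0$. Also $c_5=1$, and all $c_l\ge0$ by Property 1(b). For any real polynomial $p=\sum_lp_ls^l$, the coefficient of $t^k$ in $R_p(c)$ is $\sum_l(-1)^{k+l}c_lp_{2k-l}$. This gives
$$\tfrac14\Lambda(R_a(c))=3.25c_1-1.8c_2-0.2c_3+c_4-4c_5,$$
$$\Lambda^*(R_b(c))=-4c_1+c_2-0.2c_3-1.8c_4+3.25c_5.$$
The sum of the right sides is $-0.75(c_1+c_5)-0.8(c_2+c_4)-0.4c_3<0$, a contradiction. ∎

**Remark 1** Lemma 5 of [9] asserts that $\Omega^a\cap\Omega^b\ne\emptyset$ for every stable sixth-order segment. Theorem 3 contradicts it, since $\Omega^a\subset\mathcal E^a$. Theorem 2(ii) places no restriction on $c(0)$, so it also contradicts Lemma 3 of [10] for all large $n$. In both examples $a$ itself is a common numerator, so only the construction fails.

**Remark 2** Theorem 2(i) concerns the full convex hull of the ellipses. We do not claim that chords between two ellipses suffice. For a polytope, the positivity of the coefficients of $R_a(c)$ at the vertices is a finite system of linear inequalities. So, in high order and above the damping threshold, a numerator can be found by linear programming.

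**Remark 3** Lemma 3 is the discrete-time form of Theorem 1(i): a convex family of order $n$ has a common numerator if its spectral radius is at most $1-C/\sqrt n$. By Theorem 1(ii) and the bilinear transformation, this rate is optimal in discrete time too.

**Remark 4** Theorem 1(i) applies in particular to interval families. Any sequence of stable monic interval families without a common numerator, such as those of [7, 8], therefore has margin $O(n^{-1/2})$.

**Remark 5** We have not optimized the constants, and the value of $C_1$ given by the proof is large. The best value of $C_1$ and the case $\zeta=1/\sqrt2$ of Theorem 2 are left open.
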